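# ON THE SEMILOCAL CONVERGENCE OF THE GAUSS–NEWTON METHOD WITHOUT RECURRENT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Argyros and Hilout on the semilocal convergence of the Gauss–Newton method (GNM). The hypotheses are theirs: a rank condition, Lipschitz and center–Lipschitz conditions, Häußler's condition on the residual, and a small first step. One linear inequality, preserved by the majorizing sequence, replaces the recurrent functions. For a Jacobian of full column rank we also prove uniqueness directly, among the points of the domain in a larger ball, without assuming that the residual vanishes.

*Mathematics Subject Classification.* 65F20, 65H10, 49M15.

*Key words and phrases.* Gauss–Newton method, semilocal convergence, majorizing sequence, center–Lipschitz condition, Moore–Penrose pseudoinverse.

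## 1. INTRODUCTION

Let $F$ be a continuously differentiable map from a convex set $\mathcal D_0\subseteq\mathbb R^i$ into $\mathbb R^j$, with Jacobian $\mathcal J=F'$. The nonlinear least squares problem asks for a minimizer of

$$G(x)=\tfrac12\,\|F(x)\|^2. \tag{1.1}$$

Vectors carry the Euclidean norm and matrices the induced norm. We write $U(x,t)$ and $\overline U(x,t)$ for open and closed balls. The stationary points of $G$ are the zeros of $\mathcal J^+(x)F(x)$, where $\mathcal J^+$ is the pseudoinverse of $\mathcal J$. Ben–Israel's form [5] of the Gauss–Newton method (GNM) looks for such a zero by iterating

$$x_{n+1}=x_n-\mathcal J^+(x_n)F(x_n)\qquad(n\ge0). \tag{1.2}$$

Häußler [8] proved a theorem of Kantorovich type for (GNM). Hu, Shen and Li [9] refined it, and Gonçalves and Oliveira [7] and Argyros and George [3] gave versions with majorant functions. Our subject is the theorem of Argyros and Hilout [4, Theorem 2.4]; see also [2]. It uses a majorizing sequence with two Lipschitz constants, of the kind introduced in [1], and it covers cases where Häußler's criterion fails.

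The proof in [4] bounds this sequence by geometric sums and encodes the resulting inequalities in a family of polynomials, the recurrent functions. It then finds a recurrence between the polynomials and passes to their limit. For uniqueness, the reader is referred to [8].

Our proof is simpler in two places:

(a) The majorizing sequence is controlled by one observation: each step covers at most a fixed fraction of the distance left to the upper bound. No sums, auxiliary polynomials or limit function enter the induction.

(b) Both uniqueness assertions follow from one inequality, applied first at the starting point and then at the limit. This needs no induction and no result from [8].

The other ingredients are standard, and we prove them in full. They are the perturbation bound for the pseudoinverse [11], the estimate of one step, and the passage to the limit (see [8], [4], [7]). The invariant in (a) extends Kantorovich's classical invariant $h_n\le\frac12$ [10] to two Lipschitz constants and a nonzero residual. Invariant regions of a different kind were used to simplify proofs of this type by Ferreira and Svaiter [6], and in [7].

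Two points in the statement of [4] need care. The radius $t^{\star\star}=\beta/(1-\alpha)$ is misprinted there as $\eta/(1-\alpha)$, and uniqueness must be understood among points of $\mathcal D_0$. Examples 3.2 and 3.3 show that the statement is false otherwise.

## 2. SEMILOCAL CONVERGENCE ANALYSIS OF (GNM)

**Definition 2.1.** *The Moore–Penrose pseudoinverse of a matrix $A$ is the unique matrix $A^+$ such that $AA^+A=A$, $A^+AA^+=A^+$, and $AA^+$, $A^+A$ are symmetric.*

Thus $AA^+$ and $A^+A$ are the orthogonal projections onto the range of $A$ and onto $(\ker A)^\perp$, respectively.

We begin with the majorizing sequence.

**Lemma 2.2.** *Let $\beta,\gamma_0,\gamma>0$ and $\eta\ge0$. Define $\alpha\in(0,1)$ and $t^{\star\star}$ by*

$$2\gamma_0\alpha^2=\gamma(1-\alpha),\qquad t^{\star\star}=\frac{\beta}{1-\alpha}, \tag{2.1}$$

*and suppose that*

$$\eta\le\alpha\,(1-\gamma_0t^{\star\star}). \tag{2.2}$$

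*Then the sequence*

$$t_0=0,\quad t_1=\beta,\quad t_{n+2}=t_{n+1}+\frac{\gamma(t_{n+1}-t_n)+2\eta}{2(1-\gamma_0t_{n+1})}\,(t_{n+1}-t_n) \tag{2.3}$$

*is well defined and increases strictly to a limit $t^\star\le t^{\star\star}$. Its steps $d_n=t_{n+1}-t_n$ satisfy $d_{n+1}\le\alpha d_n$, and hence*

$$d_n\le\alpha^n\beta,\qquad t^\star-t_n\le\frac{\alpha^n\beta}{1-\alpha}. \tag{2.4}$$

*Proof.* We show by induction that

$$0<d_n\le(1-\alpha)(t^{\star\star}-t_n). \tag{2.5}$$

For $n=0$ this holds by the definition of $t^{\star\star}$. Given (2.5), subtract $(1-\alpha)d_n$ from both sides of its second inequality to get

$$0<\alpha d_n\le(1-\alpha)(t^{\star\star}-t_{n+1}). \tag{2.6}$$

So $t_{n+1}<t^{\star\star}$. Since $\gamma_0t^{\star\star}\le1$ by (2.2), the denominator in (2.3) is positive. Now $\gamma/2=\gamma_0\alpha^2/(1-\alpha)$, so (2.6) and (2.2) give

$$\frac\gamma2\,d_n+\eta\le\alpha\gamma_0(t^{\star\star}-t_{n+1})+\alpha(1-\gamma_0t^{\star\star})=\alpha(1-\gamma_0t_{n+1}).$$

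Thus $0<d_{n+1}\le\alpha d_n$, and (2.6) yields (2.5) for $n+1$. □

The next lemma is the classical perturbation bound (see [11]).

**Lemma 2.3.** *Let $A,B$ be $j\times i$ matrices with $\operatorname{rank}A\le\operatorname{rank}B$. Let $\beta_0>0$ satisfy $\|B^+\|\le\beta_0$ and $c:=1/\beta_0-\|A-B\|>0$. Then $\operatorname{rank}A=\operatorname{rank}B$ and $\|A^+\|\le1/c$.*

*Proof.* For $v\in V=(\ker B)^\perp$ we have $\|v\|=\|B^+Bv\|\le\beta_0\|Bv\|$, so $\|Av\|\ge c\|v\|$. Hence $\dim AV=\operatorname{rank}B\ge\operatorname{rank}A$. The ranks are therefore equal, and $AV$ is the whole range of $A$. Given $w$, choose $v\in V$ with $Av=AA^+w$. Then

$$\|A^+w\|=\|A^+Av\|\le\|v\|\le\|Av\|/c\le\|w\|/c.\qquad\square$$

We come to the main result. Write

$$R(x)=F(x)-\mathcal J(x)\mathcal J^+(x)F(x).$$

**Theorem 2.4.** *Let $\mathcal D_0\subseteq\mathbb R^i$ be convex, let $F:\mathcal D_0\to\mathbb R^j$ be of class $\mathcal C^1$, and let $x_0\in\mathcal D_0$. Let $\beta,\beta_0,K,K_0>0$ and $0\le\eta<1$ be such that, for all $x,y\in\mathcal D_0$,*

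$$\operatorname{rank}\mathcal J(x)\le\operatorname{rank}\mathcal J(x_0)=r, \tag{2.7}$$

$$\|\mathcal J^+(x_0)F(x_0)\|\le\beta,\qquad\|\mathcal J^+(x_0)\|\le\beta_0, \tag{2.8}$$

$$\|\mathcal J(x)-\mathcal J(y)\|\le K\|x-y\|, \tag{2.9}$$

$$\|\mathcal J(x)-\mathcal J(x_0)\|\le K_0\|x-x_0\|, \tag{2.10}$$

$$\|\mathcal J^+(y)R(x)\|\le\eta\|x-y\|. \tag{2.11}$$

*Put $\gamma_0=\beta_0K_0$ and $\gamma=\beta_0K$. In the notation of Lemma 2.2, assume that*

$$\gamma_0\beta\le(1-\alpha)(\alpha-\eta), \tag{2.12}$$

*which implies (2.2), and that $\overline U(x_0,t^\star)\subseteq\mathcal D_0$. Set*

$$\rho=\frac{1-\eta}{\gamma_0},\qquad\Omega=\mathcal D_0\cap U(x_0,\rho).$$

*Then:*

(i) *$t^\star\le t^{\star\star}<\rho$, and $\operatorname{rank}\mathcal J(x)=r$ on $\Omega$, in particular on $\overline U(x_0,t^\star)$.*

(ii) *The iterates (1.2) are well defined, stay in $U(x_0,t^\star)$, and converge to a zero $x^\star\in\overline U(x_0,t^\star)$ of $\mathcal J^+F$. For all $n\ge0$,*

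$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^\star\|\le t^\star-t_n. \tag{2.13}$$

(iii) *If $r=i$, then $x^\star$ is the only zero of $\mathcal J^+F$ in $\Omega$. In particular, $F$ vanishes at no other point of $\Omega$.*

*Proof.* (i) Condition (2.12) says that $\gamma_0t^{\star\star}\le\alpha-\eta$. As $\alpha<1$, this gives both (2.2) and $t^{\star\star}<\rho$. For $x\in\Omega$ we have $\gamma_0\|x-x_0\|<1$, so (2.10) and Lemma 2.3 give

$$\operatorname{rank}\mathcal J(x)=r,\qquad\|\mathcal J^+(x)\|\le\frac{\beta_0}{1-\gamma_0\|x-x_0\|}. \tag{2.14}$$

(ii) For $x,y\in\mathcal D_0$ put

$$E(x,y)=F(y)-F(x)-\mathcal J(x)(y-x)=\int_0^1\big[\mathcal J(x+\theta(y-x))-\mathcal J(x)\big](y-x)\,d\theta. \tag{2.15}$$

By (2.9), $\|E(x,y)\|\le\frac K2\|y-x\|^2$.

Suppose that $\|x_{k+1}-x_k\|\le d_k$ for all $k\le n$. For $n=0$ this is (2.8). Then $\|x_k-x_0\|\le t_k<t^\star$ for $k\le n+1$, so these iterates lie in $\Omega$. By (1.2),

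$$R(x_n)=F(x_n)+\mathcal J(x_n)(x_{n+1}-x_n),$$

that is,

$$F(x_{n+1})=R(x_n)+E(x_n,x_{n+1}). \tag{2.16}$$

Apply $\mathcal J^+(x_{n+1})$ to (2.16), and use (2.11) and (2.14):

$$\|x_{n+2}-x_{n+1}\|\le\eta\,d_n+\frac{\gamma\,d_n^2}{2(1-\gamma_0t_{n+1})}\le d_{n+1}.$$

This proves the first estimate in (2.13). Summing it shows that $\{x_n\}$ is a Cauchy sequence whose limit $x^\star$ satisfies the second. Now apply $\mathcal J^+(x^\star)$ to (2.16):

$$\|\mathcal J^+(x^\star)F(x_{n+1})\|\le\eta\|x_n-x^\star\|+\tfrac K2\|\mathcal J^+(x^\star)\|\,d_n^2\longrightarrow0.$$

Since $F$ is continuous, $\mathcal J^+(x^\star)F(x^\star)=0$.

(iii) Let $y\in\Omega$ be a zero of $\mathcal J^+F$, so that $F(y)=R(y)$. For $x\in\Omega$, the matrix $\mathcal J^+(x)\mathcal J(x)$ is the identity because $r=i$. Thus $y-x=\mathcal J^+(x)\big(R(y)-F(x)-E(x,y)\big)$, and (2.11) gives

$$(1-\eta)\|y-x\|\le\|\mathcal J^+(x)F(x)\|+\|\mathcal J^+(x)\|\,\|E(x,y)\|. \tag{2.17}$$

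First take $x=x_0$, and write $\|y-x_0\|=s\rho$ with $0\le s<1$. By (2.10), $\|E(x_0,y)\|\le\frac{K_0}2s^2\rho^2$. By (2.12) and the arithmetic–geometric mean inequality, $\gamma_0\beta\le\frac14(1-\eta)^2$. Dividing (2.17) by $(1-\eta)\rho$, we obtain

$$s\le\tfrac14+\tfrac12s^2,\qquad\text{whence}\qquad s\le1-\tfrac1{\sqrt2}<\tfrac13.$$

So every zero of $\mathcal J^+F$ in $\Omega$, including $x^\star$, lies in $U(x_0,\rho/3)$.

Next take $x=x^\star$. By (2.14), $\|\mathcal J^+(x^\star)\|<\frac32\beta_0$. The segment from $x^\star$ to $y$ lies in $\mathcal D_0\cap U(x_0,\rho/3)$, so (2.10) bounds the bracket in (2.15) in norm by $\frac23K_0\rho$. If $y\ne x^\star$, then (2.17) gives

$$1-\eta<\tfrac32\beta_0\cdot\tfrac23K_0\rho=1-\eta,$$

a contradiction. □

**Remark 2.5.** Theorem 2.4 contains [4, Theorem 2.4], read as explained in the Introduction. The number $\alpha=\big(-\gamma+\sqrt{\gamma^2+8\gamma_0\gamma}\big)/(4\gamma_0)$ and the sequence $\{t_n\}$ are the same. Condition (2.11) is stated there with a function $\eta(x)\le\eta$. The scalar hypotheses there are $\gamma_0\le\gamma$, $\eta<\alpha$ and

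$$\beta\le\min\left\{\frac{\alpha(\eta+1)-\eta-\alpha^2}{\gamma_0},\ \frac{2(\alpha-\eta)}{\gamma+2\alpha\gamma_0}\right\}. \tag{2.18}$$

The bound by the first entry is exactly (2.12).

The rank assertions of [4], on $U(x_0,t^\star)$ and at $x^\star$, follow from (i). Its convergence and error assertions are (ii). Its two uniqueness assertions concern the radii $t^\star$ and $t^{\star\star}$, and assume $r=i$ and $F(x^\star)=0$. Both follow from (iii), which has the larger radius $\rho$ and does not require $F(x^\star)=0$.

**Remark 2.6.** Häußler's theorem assumes $\gamma\beta\le\frac12(1-\eta)^2$ (see [4, Theorem 2.5]). This does not follow from (2.18). For instance, $\gamma_0=2$, $\gamma=9$, $\eta=0$, $\beta=\frac3{32}$ give $\alpha=\frac34$ and satisfy (2.18), while $\gamma\beta=\frac{27}{32}$. For this reason we prove uniqueness rather than quote it from [8].

## 3. SPECIAL CASES AND APPLICATIONS

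**Application 3.1** (Newton's method). Part (ii) of Theorem 2.4 remains true when (2.12) is replaced by the weaker condition (2.2). Indeed, (2.2) gives $\gamma_0t^{\star\star}\le1-\eta/\alpha\le1-\eta$. Hence $U(x_0,t^\star)\subseteq\Omega$, and the proof of (ii) applies unchanged.

For $\eta=0$, which includes Newton's method for invertible Jacobians, (2.2) reads $\gamma_0\beta\le1-\alpha$. By (2.1) this is

$$\frac18\Big(\gamma+4\gamma_0+\sqrt{\gamma^2+8\gamma_0\gamma}\Big)\,\beta\le\frac12. \tag{3.1}$$

So the same proof gives convergence under the criterion in [4, Application 3.1]. When $\gamma_0=\gamma$, (3.1) is Kantorovich's condition $\gamma\beta\le\frac12$. If moreover $\gamma\beta=\frac12$, the invariant (2.5) becomes his inequality $h_n=\gamma d_n/(1-\gamma t_n)\le\frac12$.

The two examples below justify our reading of the statement in [4]. Both satisfy (2.18).

**Example 3.2** (The value of $t^{\star\star}$). The printed value $\eta/(1-\alpha)$ cannot bound $\{t_n\}$, since it vanishes when $\eta=0$. It is not a radius of uniqueness either. Identify $\mathbb R^2$ with $\mathbb C$, and let

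$$F(z)=e^{16z}-1,\qquad\mathcal D_0=\{z:\operatorname{Re}z\le\tfrac1{16}\ln2\},\qquad x_0=0.$$

The Jacobian is invertible everywhere, so $R=0$. The hypotheses hold with $\beta_0=\frac1{16}$, $K=K_0=512$, $\eta=\frac14$ and $\beta=\frac1{256}$. Here $\alpha=\frac12$, $t^\star\le\frac1{128}$ and $x^\star=0$. But $F$ also vanishes at $\frac\pi8\sqrt{-1}\in\mathcal D_0$, and $\frac\pi8<\frac12=\eta/(1-\alpha)$.

**Example 3.3** (The role of $\mathcal D_0$). In [4], $F$ may be defined on a set larger than $\mathcal D_0$, but the hypotheses do not control it there. Let $F:\mathbb R\to\mathbb R$ be smooth, with $F(x)=x$ on $\mathcal D_0=[-\frac13,\frac13]$ and $F(\frac25)=0$. Take $x_0=0$, $\beta_0=K=K_0=1$, $\eta=0$ and $\beta=\frac14$.

Then $\alpha=\frac12$ and $d_1=\frac1{24}$, so $t^\star\le\beta+2d_1=\frac13$ and the hypotheses hold. Since $t^{\star\star}=\frac12$, the ball $U(x_0,t^{\star\star})$ contains a second zero of $F$, outside $\mathcal D_0$.

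## REFERENCES

1. Argyros, I.K.: On the Newton–Kantorovich hypothesis for solving equations. *J. Comput. Appl. Math.* **169** (2004), 315–332.
2. Argyros, I.K., Cho, Y.J. & Hilout, S.: *Numerical methods for equations and its applications.* CRC Press, 2012.
3. Argyros, I.K. & George, S.: Expanding the applicability of the Gauss–Newton method for a certain class of systems of equations. *J. Numer. Anal. Approx. Theory* **45** (2016), 3–13.
4. Argyros, I.K. & Hilout, S.: On the semilocal convergence of the Gauss–Newton method using recurrent functions. *J. Korean Soc. Math. Educ. Ser. B: Pure Appl. Math.* **17** (2010), 307–319.
5. Ben–Israel, A.: A Newton–Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* **15** (1966), 243–252.
6. Ferreira, O.P. & Svaiter, B.F.: Kantorovich's theorem on Newton's method. arXiv:1209.5704 (2012).
7. Gonçalves, M.L.N. & Oliveira, P.R.: Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition. *Optimization*, doi:10.1080/02331934.2013.778854; arXiv:1206.4103.
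8. Häußler, W.M.: A Kantorovich–type convergence analysis for the Gauss–Newton–method. *Numer. Math.* **48** (1986), 119–125.
9. Hu, N., Shen, W. & Li, C.: Kantorovich's type theorems for systems of equations with constant rank derivatives. *J. Comput. Appl. Math.* **219** (2008), 110–122.
10. Kantorovich, L.V. & Akilov, G.P.: *Functional analysis.* Pergamon Press, Oxford, 1982.
11. Wedin, P.-Å.: Perturbation theory for pseudo-inverses. *BIT* **13** (1973), 217–232.
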